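# A SHORT PROOF OF THE SAMPLE COMPLEXITY OF ONE REWEIGHTED LEAST-SQUARES STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reweighted least-squares step refits the data after scaling each feature by a power $q$ of its current coefficient. Anonymous (2026) proved that, for a Gaussian design with $n$ features and a $k$-sparse target with equal magnitudes, the first step from the minimum-norm estimate has sample cost $n^{1/(q+1)}k^{q/(q+1)}$, up to a logarithm. We give a simpler proof of both bounds, for all the powers, magnitude profiles, and confidence levels of the original statements. The main observation is that the lower bound does not need the distribution of the initial estimate. It follows from two standard norm bounds and one elementary fact: no thin slab contains a third of the columns of the design. As a result, the lower bound holds simultaneously for every initial estimate in the row space. For the upper bound, we normalize the estimate by its own squared length, after which one ratio of singular values controls both the weights and the refit.

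## 1 INTRODUCTION

Reweighted least squares alternates between fitting a linear model and rescaling its features by the fitted coefficients. This update appears in FOCUSS (Gorodnitsky & Rao, 1997), in iteratively reweighted least squares (Daubechies et al., 2010), and in linear recursive feature machines (Radhakrishnan et al., 2025). Even one update is delicate to analyze, because the weights depend on the design that they rescale.

Anonymous (2026), cited below as [A], determined the sample cost of the first update up to a logarithm. Its main result is a pair of bounds, Theorems 3 and 5 there, and most of the work is in the lower bound. That proof derives the exact law of the minimum-norm estimate, finds a block of inactive coordinates with large weights, and builds a competing interpolant on the block. Since the block depends on the data, a net argument controls the singular values of all large blocks.

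None of these steps is needed. Every vector in the row space of the design has coordinates $x_j^\top v$, where the $x_j$ are the columns. A column therefore receives a small weight exactly when it lies in a thin slab orthogonal to $v$. Likewise, it contributes little in a direction $w$ exactly when it lies in a thin slab orthogonal to $w$. If each slab holds fewer than a third of the columns, then a third of them avoid both. The weighted design thus has a large smallest singular value, however $v$ was chosen.

**Contributions.**

- A proof of the lower bound of [A] from three events, none of which involves the initial estimate. It extends the bound to the whole row space (Theorem 4).
- A proof of the upper bound of [A] without its beta-distribution estimates or its conditional Gaussian lemma (Theorems 1 and 3).
- The consequences for growing powers, ridge penalties, weight floors, and screening, on the same events (Section 3).

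### 1.1 Relation to Existing Analyses

**One reweighted update.** The closest work is [A], which contains the only earlier proof we know. We keep its deterministic comparison for the upper bound (Proposition 2 below) and its use of rotational invariance and spherical caps. We also keep the last step of its lower bound, which restricts the fit to coordinates with bounded weights, and its treatment of penalties and floors. Wang & Leng (2016) introduced screening by the minimum-norm estimate and also analyzed it through rotational invariance.

**Other reweighting models.** Xu et al. (2026) prove online lower bounds for power weights by constructing cheap interpolants on nuisance coordinates. Cheng et al. (2026) control all iterates of a regularized linear recursive feature machine on reused data, with a sample size at least of the order of the dimension. Neither paper covers the underdetermined Gaussian problem studied here.

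**Slabs and compression.** Bounding a smallest singular value by counting points outside slabs is the small-ball method of Koltchinskii & Mendelson (2015). They make the count uniform by symmetrization and contraction, and Lemma 13 of [A] applies such a count on a net. Our Lemma 6 is a statement of this known type. We prove it by passing to a vertex of a polytope, an instance of the sample-compression argument of Littlestone and Warmuth (see Floyd & Warmuth, 1995). The simplification comes from applying the count twice, once to the test direction and once to the weights.

## 2 Estimator and Probabilistic Tools

Let $X\in\mathbb R^{m\times n}$ have independent $N(0,1)$ entries and columns $x_1,\dots,x_n$. Fix $\beta^\star\ne0$ with support $S$ of size $k$, and put $y=X\beta^\star$. For an initial estimate $b\in\mathbb R^n$ and a power $q>0$, define

$$
D=\operatorname{diag}(|b_i|^q),\qquad \theta=(XD)^\dagger y,\qquad \widehat\beta=D\theta,\qquad E_q(b)=\frac{\|\widehat\beta-\beta^\star\|_2}{\|\beta^\star\|_2}. \tag{1}
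$$

The estimator of [A] takes $b=a:=X^\dagger y$, the orthogonal projection of $\beta^\star$ onto the row space of $X$. This vector is nonzero almost surely.

**Normalization and notation.** Multiplying $b$ by a nonzero scalar does not change $\widehat\beta$, and $\widehat\beta$ is linear in $y$ for fixed $D$. We may therefore assume $\|\beta^\star\|_2=1$, and we write $u=\beta^\star$. The two sparsity parameters of [A] become

$$
\mu=\frac1{\min_{i\in S}u_i^2},\qquad k_{\rm eff}=\frac1{\max_i u_i^2},\qquad 1\le k_{\rm eff}\le k\le\mu .
$$

For a matrix, $\|\cdot\|$ is the operator norm.

**Two textbook inequalities.** Let $G\in\mathbb R^{m\times d}$ have independent $N(0,\Sigma)$ rows, and let $s>0$. Each of the following holds with probability at least $1-e^{-s^2/2}$ (Wainwright, 2019, Theorem 6.1):

$$
\|G\|\le\sqrt{\operatorname{tr}\Sigma}+(\sqrt m+s)\|\Sigma\|^{1/2};
\qquad
\sigma_{\min}(G)\ge\sqrt m-\sqrt d-s\quad\text{if }\Sigma=I,\ d\le m. \tag{2}
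$$

Let $w$ be uniform on the unit sphere of a $d$-dimensional subspace of $\mathbb R^n$, and let $z\in\mathbb R^n$ be a fixed unit vector. The spherical-cap bound (Ball, 1997, Lemma 2.2), applied to the projection of $z$ onto the subspace, gives

$$
\mathbb P\{|w^\top z|>s\}\le2e^{-ds^2/2}\qquad(0<s<1). \tag{3}
$$

We use no other concentration result, and we assume no result of [A].

## 3 Upper and Lower Bounds for One Update

The upper bound depends on two ratios,

$$
L=\frac{\|X\|}{\sigma_{\min}(X_S)},\qquad \gamma=\frac{\max_{j\notin S}|a_j|}{\min_{i\in S}|a_i|}.
$$

**Theorem 1 (Contrast of the minimum-norm estimate).** *Let $0<\delta<1$ and $t=\log(8n/\delta)$, and suppose $256\mu t\le m\le n/2$. With probability at least $1-\delta$,*

$$
L\le4\sqrt{n/m}\qquad\text{and}\qquad\gamma\le\sqrt{256\mu t/m}.
$$

*Proof mechanism.* The ratio $\gamma$ ignores the scale of $a$, so there is no need to show that $a$ concentrates around $(m/n)u$. Instead, $a/\|a\|_2^2$ equals $u$ plus a spherically symmetric vector in $u^\perp$, whose length is at most $L$. Appendix A gives the proof.

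**Proposition 2 (From contrast to error; after Proposition 2 of [A]).** *If $X_S$ has full column rank and $a_i\neq0$ on $S$, then $E_q(a)\le(1+L)\gamma^q$ for every $q>0$.*

*Proof.* The vector with entries $u_i/|a_i|^q$ on $S$ and zero elsewhere solves $XD\theta=y$. Hence the minimum-norm solution has $\|\theta\|_2\le1/\min_{i\in S}|a_i|^q$, which gives $\|\widehat\beta_{S^c}\|_2\le\gamma^q$. Since $X_S(\widehat\beta_S-u_S)=-X_{S^c}\widehat\beta_{S^c}$, also $\|\widehat\beta_S-u_S\|_2\le L\gamma^q$. □

**Theorem 3 (Upper bound).** *Under the conditions of Theorem 1, with probability at least $1-\delta$, every $q>0$ satisfies*

$$
E_q(a)\le5\sqrt{\frac nm}\left(\frac{256\,\mu\log(8n/\delta)}{m}\right)^{q/2}. \tag{4}
$$

*On this event, $E_q(a)\le\varepsilon$ whenever $m\ge[25\,\varepsilon^{-2}n\{256\mu\log(8n/\delta)\}^q]^{1/(q+1)}$.*

*Proof.* Insert Theorem 1 into Proposition 2 and use $1\le\sqrt{n/m}$. The second claim rearranges (4). □

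This is Theorem 3 of [A], with $C=256$ and $C_q=5\cdot16^q$. The event does not depend on $q$, so it also gives Corollary 4 of [A] on growing powers.

**Theorem 4 (Lower bound on the whole row space).** *Put $\tau=2^{-12}$ and $c_q=(\tau/5)^{2q+2}/36$. Fix $q>0$ and suppose*

$$
k_{\rm eff}\le m,\qquad n\ge12m,\qquad m^{q+1}\le c_q\,n\,k_{\rm eff}^q. \tag{5}
$$

*With probability at least $1-3e^{-m/2}$, every nonzero $b$ in the row space of $X$ has $E_q(b)\ge0.6$.*

Theorem 5 of [A] is the case $b=a$, under conditions of the form (5) with $n-k$ in place of $n$. Since $n-k\le n$, Theorem 4 implies it. Theorem 4 also covers the marginal estimate $X^\top y$, every ridge estimate, and row-space vectors chosen with knowledge of the target.

*Why every such start fails.* Scale $b=X^\top v$ so that $\|v\|_2=1$. The two-slab argument bounds the smallest singular value of $XD$ below by order $\sqrt n$, so $\|\theta\|_2$ is at most of order $\sqrt{m/n}$. On coordinates carrying most of the target, the weights are at most of order $(m/k_{\rm eff})^{q/2}$. Under (5), the product of these two quantities is too small for $D\theta$ to approach $u$. Appendix B gives the proof.

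The same event yields Corollary 7 of [A], again for the whole row space.

**Corollary 5 (Penalties and floors).** *For $\omega\ge0$, let $D=\operatorname{diag}(\max\{|b_i|,\omega\}^q)$ and $\theta_0=(XD)^\dagger y$. For $\lambda>0$, let $\theta_\lambda$ minimize $\|XD\theta-y\|_2^2+\lambda\|\theta\|_2^2$. Under (5), with probability at least $1-3e^{-m/2}$, we have $\|D\theta_\lambda-u\|_2\ge0.6$ for all $\lambda,\omega\ge0$ and all nonzero $b$ in the row space.*

Table 1: Ingredients of the two proofs.

| Task | Proof in [A] | This proof |
|---|---|---|
| Upper bound: contrast of $a$ | Beta law, chi-square ratio estimates, cap bound | The ratio $L$, cap bound |
| Upper bound: error on $S$ | Conditional Gaussian law of $X_S^\dagger X_{S^c}$ | The same ratio $L$ |
| Lower bound: law of $a$ | Beta radius, Gaussian model of the direction | Not needed |
| Lower bound: cost of the fit | Count of large weights, adaptive block, net argument, competing interpolant | Lemma 6, applied twice |
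| Lower bound: weights on $S$ | Weighted chi-square bound with a projection correction | Equation (2) for $X\operatorname{diag}(u)$ |

### 3.1 The Separation Between Screening and Estimation

Suppose that (5) holds and $m>256\mu\log(8n/\delta)$. Theorems 1 and 4 then hold together with probability at least $1-\delta-3e^{-m/2}$. On this event $\gamma<1$, so the $k$ largest entries of $|a|$ identify $S$, and least squares on those columns returns $\beta^\star$. Yet $E_q(a)\ge0.6$. This is Corollary 8 of [A].

## 4 Discussion and Limitations

The proof shows that the minimum-norm estimate is not the cause of the polynomial sample cost. Under (5), no other start in the row space succeeds either. The output of the first update generally leaves the row space, so Theorem 4 is consistent with the success of a second update in the experiments of [A].

We chose the constants for brevity. Theorem 5 of [A] asserts only that some $c_q>0$ exists, and our value is smaller than the one in its proof. Both decay exponentially in $q$. The logarithmic gap between the bounds remains, as does the gap between $\mu$ and $k_{\rm eff}$ for unequal magnitudes. We do not revisit the extensions in Section 4 of [A] to noise, dense tails, and correlated designs.

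## References

Anonymous. The sample complexity of one reweighted least-squares step. Manuscript under review for ICLR 2027, 2026. Cited as [A].

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pp. 1–58, 1997.

Andrew Cheng, Bobak T. Kiani, Yue M. Lu, and Adityanarayanan Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. *arXiv:2610.09196*, 2026.

Ingrid Daubechies, Ronald DeVore, Massimo Fornasier, and C. Sinan Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63(1):1–38, 2010.

Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

Irina F. Gorodnitsky and Bhaskar D. Rao. Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm. *IEEE Transactions on Signal Processing*, 45(3):600–616, 1997.

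Vladimir Koltchinskii and Shahar Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015. arXiv:1312.3580.

Adityanarayanan Radhakrishnan, Mikhail Belkin, and Dmitriy Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. *Proceedings of the National Academy of Sciences*, 122(13):e2411325122, 2025.

Martin J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Xiangyu Wang and Chenlei Leng. High-dimensional ordinary least-squares projection for screening variables. *Journal of the Royal Statistical Society: Series B*, 78(3):589–611, 2016.

Huibo Xu, Shi Fu, Qixin Zhang, and Dacheng Tao. Feature priming in online linear regression: Sparse-regret lower bounds and tight coordinatewise rates. *arXiv:2608.17573*, 2026.

## A The Contrast Bound

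*Proof of Theorem 1.* The assumptions give $k\le m/16$ and $t\le m/32$. By (2) with $s=\sqrt m/4$, outside probability $2e^{-t}$,

$$
\sigma_{\min}(X_S)\ge\tfrac12\sqrt m,\qquad \|X\|\le\sqrt n+\tfrac54\sqrt m\le2\sqrt n .
$$

Thus $L\le4\sqrt{n/m}$.

Since $a$ is an orthogonal projection of $u$, we have $a^\top u=\|a\|_2^2$. Hence

$$
\frac{a}{\|a\|_2^2}=u+r,\qquad r\perp u,\qquad \|r\|_2\le\frac1{\|a\|_2}\le L.
$$

The last inequality holds because $\sigma_{\min}(X_S)\le\|Xu\|_2=\|Xa\|_2\le\|X\|\,\|a\|_2$. Almost surely $u$ is outside the row space, so $r\ne0$.

Let $O$ be an orthogonal matrix that fixes $u$. Replacing $X$ by $XO$ preserves the law of $X$ and sends $r$ to $O^\top r$. Therefore $r/\|r\|_2$ is uniform on the unit sphere of $u^\perp$. Apply (3) to each coordinate vector, with $d=n-1\ge n/2$ and $s=2\sqrt{t/n}$. Outside additional probability $2ne^{-t}$,

$$
\|r\|_\infty\le2L\sqrt{t/n}\le8\sqrt{t/m}\le\frac1{2\sqrt\mu}.
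$$

The entries of $u+r$ thus have magnitude at most $8\sqrt{t/m}$ off $S$ and at least $1/(2\sqrt\mu)$ on $S$. This gives $\gamma\le16\sqrt{\mu t/m}$. The total failure probability is at most $(2n+2)e^{-t}\le\delta$. □

## B Slabs and the Lower Bound

**Lemma 6 (No thin slab holds a third of the columns).** *Let $n\ge12m$ and $\tau=2^{-12}$. With probability at least $1-2^{-n}$, every unit vector $v\in\mathbb R^m$ satisfies $|x_j^\top v|\le\tau$ for fewer than $n/3$ indices $j$.*

*Proof.* Almost surely, any $m$ columns are linearly independent. If the conclusion fails, there is a set $J$ with $|J|\ge n/3$ for which

$$
\{v\in\mathbb R^m:\ |x_j^\top v|\le\tau\text{ for all }j\in J\}
$$

contains a unit vector. This set is a bounded polytope, so it has a vertex $z$ with $\|z\|_2\ge1$. At a vertex, $m$ constraints are tight. Thus $X_I^\top z=\tau\eta$ for some $I\subset J$ of size $m$ and some $\eta\in\{-1,1\}^I$.

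Now fix a triple $(J,I,\eta)$ and condition on $X_I$, which determines $z$. If $\|z\|_2\ge1$, the variables $x_j^\top z$ for $j\in J\setminus I$ are independent Gaussians with variance at least one. Each lies in $[-\tau,\tau]$ with probability at most $2\tau/\sqrt{2\pi}\le\tau$, and there are at least $n/3-m\ge n/4$ of them. The triple therefore witnesses failure with probability at most $\tau^{n/4}=8^{-n}$.

A triple assigns each index one of four labels: outside $J$, in $J\setminus I$, or in $I$ with either sign. The union bound gives $4^n8^{-n}=2^{-n}$. □

*Proof of Theorem 4.* Apply (2) with $s=\sqrt m$ to the single column $y\sim N(0,I_m)$ and to $X_S\operatorname{diag}(u_S)$. The row covariance of the latter has trace $1$ and norm $1/k_{\rm eff}$. Since $k_{\rm eff}\le m$,

$$
\|y\|_2\le3\sqrt m,\qquad \|X\operatorname{diag}(u)\|\le3\sqrt{m/k_{\rm eff}}. \tag{6}
$$

These bounds and Lemma 6 hold together outside probability $2e^{-m/2}+2^{-n}\le3e^{-m/2}$. The rest of the proof is deterministic.

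Rescale $b$ so that $b=X^\top v$ with $\|v\|_2=1$. For any unit vector $w\in\mathbb R^m$, Lemma 6 leaves at least $n/3$ indices with both $|x_j^\top v|>\tau$ and $|x_j^\top w|>\tau$. Hence

$$
\|(XD)^\top w\|_2^2=\sum_{j=1}^n|x_j^\top v|^{2q}(x_j^\top w)^2\ge\frac n3\,\tau^{2q}\,\tau^2. \tag{7}
$$

So $XD$ has full row rank, and

$$
\|\theta\|_2\le\|(XD)^\dagger\|\,\|y\|_2\le6\,\tau^{-q-1}\sqrt{m/n}.
$$

Put $M=5\sqrt{m/k_{\rm eff}}$ and $T=\{i:|b_i|\le M\}$. By (5),

$$
\|\widehat\beta_T\|_2\le M^q\|\theta\|_2\le\frac6\tau\Big(\frac M\tau\Big)^q\sqrt{\frac mn}
=\frac15\left(\frac{m^{q+1}}{c_q\,n\,k_{\rm eff}^q}\right)^{1/2}\le\frac15. \tag{8}
$$

On the other hand, (6) gives

$$
M\|u_{T^c}\|_2\le\|\operatorname{diag}(u)\,b\|_2=\|\operatorname{diag}(u)X^\top v\|_2\le\tfrac35M.
$$

Thus $\|u_T\|_2\ge4/5$, and $E_q(b)\ge\|u_T\|_2-\|\widehat\beta_T\|_2\ge3/5$. □

*Proof of Corollary 5.* Use the same event. Dividing $b$ and $\omega$ by $c>0$, and $\lambda$ by $c^{2q}$, leaves the fit unchanged, so again take $b=X^\top v$ with $\|v\|_2=1$. The floor replaces $\tau^{2q}$ in (7) by $\max\{\tau,\omega\}^{2q}$, and the weights on $T$ are at most $\max\{M,\omega\}^q$. Because $M\ge\tau$,

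$$
\frac{\max\{M,\omega\}}{\max\{\tau,\omega\}}\le\frac M\tau .
$$

Since $XD\theta_0=y$, comparing the penalized objective at $\theta_\lambda$ and at $\theta_0$ gives $\|\theta_\lambda\|_2\le\|\theta_0\|_2$. The calculation in (8) therefore yields $\|(D\theta_\lambda)_T\|_2\le1/5$, while $\|u_T\|_2\ge4/5$ as before. □
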